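\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vV}{\bm{V}}
\newcommand{\vU}{\bm{U}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vY}{\bm{Y}}
\newcommand{\vS}{\bm{S}}
\newcommand{\vA}{\bm{A}}
\newcommand{\vB}{\bm{B}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vt}{\bm{t}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\len}{len}

\title{Learning Variable Partitions within a Polylogarithmic Factor}
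\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a function of $n$ independent variables with values in an Abelian group. The cost of a partition $(\vX_1,\dots,\vX_k)$ of the variables is the distance from $F$ to the nearest sum $F_1(\vX_1)+\dots+F_k(\vX_k)$. Bogdanov and Wang (ITCS 2020) approximated the cheapest $k$-partition within a factor of $\OO(kn^2)$, plus an additive $\eps$, from queries to $F$. We give algorithms that run in time $\poly(n,1/\eps)$ and reduce this factor to
\begin{enumerate}
\item $k\log^{\OO(1)}n$ for the Hamming metric over $\mathbb{Z}_q$,
\item $k\log^{\OO(1)}n$ for the $p$-norm over $\R$ when $1\le p<2$, and
\item $\OO(kn^{1/2-1/p})$ for the $p$-norm over $\R$ when $p\ge2$.
\end{enumerate}
The algorithms imitate subgradient descent for submodular minimization. The subgradients are replaced by weighted graphs that are extracted from $F$.
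\end{abstract}

\section{Introduction}

A function that splits into a sum over disjoint groups of variables can be learned or optimized one group at a time. When the split is only approximate and the groups are unknown, finding them is a minimum cut problem in which no graph is given.

Let $F\colon\Sigma^n\to G$ be a function of the variables $\vV$, where $G$ is an Abelian group and $\Sigma^n$ carries a product measure. A partition of $\vV$ into $k$ nonempty sets has cost
\[
\delta(\vX_1,\dots,\vX_k)=\min_{F_1,\dots,F_k}\norm{F-F_1(X_1)-\dots-F_k(X_k)},
\]
and $\delta_k(F)$ denotes the least such cost. The error metric is either the Hamming metric $\norm{F}=\Pr[F\ne0]$ over $\mathbb{Z}_q$ or a $p$-norm over $\R$.

Bogdanov and Wang~\cite{BW} introduced the problem of finding a cheap partition from queries to $F$. Their main theorem finds one of cost $\OO(kn^2)(\delta_k(F)+\eps)$ in each of these metrics. For the $2$-norm and fixed $k$ they do much better, because the squared cost is then a hypergraph cut function. For the other metrics we are not aware of any later improvement.

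\paragraph{Our contributions}
We improve the approximation factor in all of these metrics. For the Hamming metric and for $p<2$ the dependence on $n$ becomes polylogarithmic.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ for which the following holds. Let the error metric and the factor $\alpha$ be
\begin{enumerate}
\item the Hamming metric over $\mathbb{Z}_q$ and $\alpha=\log^c n$, or
\item the $p$-norm over $\R$ for a fixed $1\le p<2$ and $\alpha=\log^c n$, or
\item the $p$-norm over $\R$ for a fixed $2\le p<\infty$ and $\alpha=n^{1/2-1/p}$.
\end{enumerate}
In the last two cases assume $\norm{F}_{2p}\le1$. Given $n,k,\eps,\gamma$ and oracle access to $F$, one can find in time $\poly(n,1/\eps,\log(1/\gamma))$ a $k$-partition $\mathcal P$ that satisfies, with probability at least $1-\gamma$,
\[
\delta(\mathcal P)\le\OO(k\alpha)\,\delta_k(F)+\eps .
\]
\end{theorem}

The hidden constants may depend on $p$, but not on $\Sigma$, $q$, or the measure. Since the cost of a given bipartition can be estimated within a factor of four (Fact~\ref{fact:BW}), we also get a tolerant tester: in polynomial time it distinguishes $\delta_2(F)\le\eps/\log^{\OO(1)}n$ from $\delta_2(F)\ge\eps$ in the Hamming metric.

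The improvement is asymptotic. Our proof gives $c=823$, which we have not tried to optimize, and the running time is a much larger polynomial than that of~\cite{BW}. We do not know whether a constant factor is achievable for bipartitions in the Hamming metric.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Notation & Meaning & Notation & Meaning\\
\midrule
$\vX,\vY,\vS\subseteq\vV$ & sets of variables & $\sigma(\psi)$ & defect $1-\norm{\psi}^2$\\
$x,y,z$ & assignments & $\nu_{\vS}(\psi)$ & squared distance to a product\\
$\norm{D_F(\vS)}$ & score of a cut & $\Gamma_\psi(\vX,\vY)$ & multiplicative dependence\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Ideas and techniques}
Place the variables on the unit interval and examine the cuts obtained by thresholding. Suppose all of them are expensive. We then construct a weighted graph whose edges have large total length, but which has small expected weight across any fixed cheap cut $\vS$. Pulling the endpoints of the edges together moves the placement towards the indicator vector of $\vS$, so a cheap threshold cut must eventually appear. This outer loop is the subgradient method for the Lov\'asz extension~\cite{Lov,CLSW}, which El Halabi and Jegelka~\cite{EJ} have applied to certain non-submodular functions. Our contribution is the construction of the graph.

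Composing $F$ with a character turns sums into products, so we work with bounded complex functions. The first step (Section~\ref{sec:pairs}) converts dependence between two \emph{sets} of variables into weights on \emph{pairs}. The weights are mean squares of $2\times2$ determinants of conditional expectations. They vanish across every cut along which the function factors, and they grow only quadratically with the distance from such a factorization.

Covering the unit interval may take many applications of this step, and a single rare error in $F$ could contribute to all of them. The second step (Section~\ref{sec:tree}) avoids paying for that error repeatedly. We halve the interval recursively and attach to each half a function of its own variables, computed by one iteration of the power method. In expectation, the errors of the two halves add up to at most $1+\OO(1/\log n)$ times the error of their parent.

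\paragraph{Relation to other learning and testing problems}
Direct sum tests for a known partition appear in~\cite{DDGKS,DG,BP,WYZ}. For an unknown partition, Bogdanov and Prakriya~\cite{BP} improved the tester of~\cite{BW} to $\OO((n/\eps)\log^2(n/\eps))$ non-adaptive queries. Its completeness guarantee is for functions that are exactly partitionable. Blais et al.~\cite{BCELR} use submodular minimization for tolerant junta testing, where the relevant set function, influence, is itself submodular.

The quantum hidden cut problem asks for a bipartition along which a pure state factors. Bouland, Giurgica-Tiron and Wright~\cite{BGW} solve the exact version, and Simidzija et al.~\cite{SKZDS} give heuristics for the approximate one. Our quantity $\Gamma_f(\vS)$ is one minus the subsystem purity of the state with amplitudes $f$. We rely on query access and on bounded amplitudes, so our results do not apply to copies of a general state.

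\section{Some additional definitions}\label{sec:defs}

The alphabet $\Sigma$ is finite and $n\ge2$. Sampling a variable, querying $F$, and numerical operations have unit cost. Throughout, $L=C_0\lceil\log_2n\rceil$ for a sufficiently large absolute constant $C_0$. In Sections~\ref{sec:pairs} and~\ref{sec:tree} the constants in $\OO(\cdot)$ do not depend on $C_0$.

For disjoint $\vX,\vY\subseteq\vV$ let
\[
D_F(\vX,\vY)=F(x,y,z)-F(x',y,z)-F(x,y',z)+F(x',y',z),
\]
where $x,x'$ are assignments to $\vX$, $y,y'$ to $\vY$, and $z$ to the other variables, all independent. We write $D_F(\vS)=D_F(\vS,\overline{\vS})$ and call $\norm{D_F(\vS)}$ the \emph{score} of $\vS$.

\begin{fact}[{\cite[Sections 3 and 4]{BW}}]\label{fact:BW}
We have $\delta(\vS,\overline{\vS})\le\norm{D_F(\vS)}\le4\delta(\vS,\overline{\vS})$. If $\vX\subseteq\vS$ and $\vY\subseteq\overline{\vS}$ then $\norm{D_F(\vX,\vY)}\le4\norm{D_F(\vS)}$. In the settings of Theorem~\ref{thm:main} a score can be estimated within $\eps$, with probability $1-\gamma$, from $\poly(1/\eps)\log(1/\gamma)$ queries.
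\end{fact}

\paragraph{Bounded functions}
For complex-valued and vector-valued functions, $\norm{\cdot}$ is the $2$-norm under the product measure and $|\cdot|$ is the pointwise length. A complex function $\psi$ is \emph{bounded} if $|\psi|\le1$, and is a \emph{phase function} if $|\psi|=1$. The \emph{defect} of a bounded function is $\sigma(\psi)=1-\norm{\psi}^2$. We often use that $\norm{1-|\psi|^2}^2\le\sigma(\psi)$ and that the defect of a product is at most the sum of the defects.

We write $\psi_z$ for the restriction by a partial assignment $z$, and $\E_{\vY}$ for the projection that averages over $\vY$. Let
\[
\partial^\beta_{\vX}\psi=\psi(x)\overline{\psi(x')},
\]
where $x'$ is obtained from the full assignment $x$ by resampling each variable of $\vX$ independently with probability $\beta$. We regard this as a function of the same variables, with each variable of $\vX$ now holding a pair of values. The measure is still a product measure. Put $\partial_{\vX}=\partial^1_{\vX}$ and
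\[
\Gamma_\psi(\vX,\vY)=1-\norm{\E_{\vY}\partial_{\vX}\psi}^2
=1-\E\bigl[\psi(x,y,z)\overline{\psi(x',y,z)}\,\overline{\psi(x,y',z)}\psi(x',y',z)\bigr].
\]
We abbreviate $\Gamma_\psi(\vS)=\Gamma_\psi(\vS,\overline{\vS})$. A function of some of the variables is viewed, when convenient, as a function of all of them.

\begin{fact}\label{fact:gamma}
For bounded $\psi$, the quantity $\Gamma_\psi(\vX,\vY)$ is symmetric, and is monotone and subadditive in each argument. It equals $\E_z\Gamma_{\psi_z}(\vX,\vY)$ when $z$ assigns variables outside $\vX\cup\vY$. For bounded $\psi,\psi'$,
\begin{equation}\label{eq:stable}
\Gamma_\psi(\vX,\vY)\le2\sigma(\psi)+2\Gamma_{\psi'}(\vX,\vY)+2\norm{\partial_{\vX}\psi-\partial_{\vX}\psi'}^2 .
\end{equation}
\end{fact}
\begin{proof}
Symmetry and averaging follow from the second expression for $\Gamma$, and monotonicity from the first. As for influences~\cite{FKRSS}, subadditivity holds because $(1-\E_{\vY})(1-\E_{\vY'})$ is positive semidefinite. For \eqref{eq:stable}, write $\Gamma_\psi(\vX,\vY)=\sigma(\partial_{\vX}\psi)+\norm{(1-\E_{\vY})\partial_{\vX}\psi}^2$ and use the triangle inequality.
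\end{proof}

An \emph{$\vS$-product} is a function of $\vS$ times a function of $\overline{\vS}$. Such functions are closed under multiplication, conjugation, restriction, and averaging over variables. Let $\nu_{\vS}(\psi)$ be the squared distance from $\psi$ to the nearest $\vS$-product $\phi$.

View a bounded $\psi$ as a matrix across the cut $\vS$, with singular values $s_1\ge s_2\ge\cdots$ normalized so that $\sum s_i^2=\norm{\psi}^2$. Then $\phi$ is the leading term of the singular value decomposition. The leading singular vectors are bounded by $1/s_1$, by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:svd}
\nu_{\vS}(\psi)=\norm{\psi}^2-s_1^2\le1-\sum s_i^4=\Gamma_\psi(\vS),\qquad \ip{\psi-\phi}{\phi}=0,\qquad|\phi|\le1/\norm{\phi}.
\end{equation}

\paragraph{Placements and graphs}
Fix two terminal variables $\vs,\vt$. An \emph{$\vs$-$\vt$ cut} is a set that contains $\vt$ but not $\vs$. A \emph{placement} is a map $\pi\colon\vV\to[0,1]$ with $\pi(\vs)=0$ and $\pi(\vt)=1$. Its \emph{threshold cuts} are $\vV_t=\{v:\pi(v)>t\}$ for $0\le t<1$. Let $J_\pi$ be the union of the middle halves of those gaps between consecutive positions that have length at least $1/(2n)$. This set has measure at least $1/4$, and its points are at distance at least $1/(8n)$ from all positions.

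A \emph{graph} $w$ gives a nonnegative weight to each unordered pair of variables. Its total weight is $|w|$, its weight across $\vS$ is $\cut_{\vS}(w)$, and its length is
\[
\len_\pi(w)=\sum_{\{u,v\}}w(u,v)\,|\pi(u)-\pi(v)|=\int_0^1\cut_{\vV_t}(w)\,dt .
\]

\section{Variable partitioning by descent}\label{sec:descent}

In this section we reduce Theorem~\ref{thm:main} to the construction of suitable graphs. The first reduction is to cuts with given terminals.

\begin{proposition}\label{prop:st}
In each setting of Theorem~\ref{thm:main} there is an algorithm that, given $\vs,\vt$ and $0<\delta\le8$, runs in time $\poly(n,1/\delta)$ and outputs an $\vs$-$\vt$ cut. If some $\vs$-$\vt$ cut has score at most $\delta$, the output has score $\OO(\alpha\delta)$ with probability at least $1/2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\eps\le1$. For every pair of terminals, run Proposition~\ref{prop:st} $\OO(\log(n/\gamma))$ times with each $\delta=2^j\eps\le8$, $j\ge0$. Keep the cut with the least estimated score. With probability $1-\gamma$, all estimates are accurate within $\eps$, and each pair receives a cut of score $\OO(\alpha)(\mathrm{opt}+\eps)$, where $\mathrm{opt}$ is the least score of a cut separating that pair.

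Start with the one-part partition and repeat the following $k-1$ times. Among the pairs that lie in a common part $\vU$, choose the one whose cut $\vS$ has the least estimated score. Split $\vU$ into $\vU'=\vU\cap\vS$ and $\vU''=\vU\setminus\vS$. While there are fewer than $k$ parts, some eligible pair is separated by a part of the optimal $k$-partition, and that part has score at most $4\delta_k(F)$. By Fact~\ref{fact:BW}, every split therefore has $\norm{D_F(\vU',\vU'')}=\OO(\alpha)(\delta_k(F)+\eps)$.

For independent full assignments $x,y$ put $F_{\vU}=F(x_{\vU},y_{\overline{\vU}})-F(y)$. Then $F_{\vU}-F_{\vU'}-F_{\vU''}$ is distributed as $D_F(\vU',\vU'')$. Summing over the splits gives
\[
\Bigl\|F(x)-F(y)-\sum\nolimits_{\vU\in\mathcal P}F_{\vU}\Bigr\|=\OO(k\alpha)(\delta_k(F)+\eps).
\]
The same bound holds for some fixed $y$, so it holds for $\delta(\mathcal P)$. Finally, rescale $\eps$.
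\end{proof}

Proposition~\ref{prop:st} is obtained from Algorithm~\ref{alg:descent}. The meaning of ``cheap'' and the graph $w$ depend on the metric.

\begin{algorithm}[!htbp]
\caption{Descent over placements, with parameters $\rho$ and $R$}\label{alg:descent}
\begin{algorithmic}[1]
\State Start from any placement $\pi$.
\Loop
\State Estimate the value of every threshold cut. If one is cheap, output it and halt.
\State Construct a random graph $w$ with $|w|\le R$.
\State Let $\nabla=\sum_{\{u,v\}}w(u,v)\operatorname{sign}(\pi(u)-\pi(v))(e_u-e_v)$, where $e_u$ are the unit vectors.
\State Replace $\pi$ by the placement nearest to $\pi-\rho\nabla/(2R^2)$ in Euclidean distance.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{claim:descent}
Let $\vS$ be an $\vs$-$\vt$ cut. Suppose that whenever line 4 is reached, $\E[\len_\pi(w)-\cut_{\vS}(w)]\ge\rho$ conditioned on the past. Then the expected number of updates is at most $2nR^2/\rho^2$.
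\end{claim}
\begin{proof}
We have $\ip{\nabla}{\pi}=\len_\pi(w)$, $\ip{\nabla}{\one_{\vS}}\le\cut_{\vS}(w)$, and $|\nabla|^2\le2R^2$. The placements form a convex set that contains $\one_{\vS}$. So each update decreases $|\pi-\one_{\vS}|^2$ by at least $\rho^2/R^2-\rho^2/(2R^2)$ in expectation. This quantity lies in $[0,n]$.
\end{proof}

The next proposition is the technical core of the paper. It is proved in Sections~\ref{sec:pairs} and~\ref{sec:tree}. Here and below we analyze algorithms as if all their numerical estimates met the requested accuracy. Appendix~\ref{app:stat} justifies this.

\begin{proposition}\label{prop:graph}
Given a placement $\pi$, a parameter $\eps>0$, and oracle access to a phase function $f$, one can construct in time $\poly(n,1/\eps)$ a random graph $w$ with $|w|\le\poly(n)$ such that
\[
\E\len_\pi(w)\ge L^{-815}\int_{J_\pi}\Gamma_f(\vV_t)\,dt-\eps,
\]
and $\E\cut_{\vS}(w)\le L^6\,\Gamma_f(\vS)+\eps$ for every $\vS$ with $\Gamma_f(\vS)\le L^{-12}$.
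\end{proposition}

\begin{claim}\label{claim:phase}
Suppose we can sample random phase functions $f$ and query them. Suppose some $\vs$-$\vt$ cut $\vS$ has $\Gamma_f(\vS)\le L^{-12}$ for all $f$, and $\E_f\Gamma_f(\vS)\le\delta$. Given $\delta$, one can find in time $\poly(n,1/\delta)$, with probability at least $1/2$, an $\vs$-$\vt$ cut $\vA$ with $\E_f\Gamma_f(\vA)\le L^{823}\delta$.
\end{claim}
\begin{proof}
In Algorithm~\ref{alg:descent}, estimate each $\E_f\Gamma_f(\vV_t)$ within $\delta$, and call the cut cheap if the estimate is at most $2L^{822}\delta$. If no cut is cheap, apply Proposition~\ref{prop:graph} to a fresh $f$ with $\eps=\delta$. Then
\[
\E[\len_\pi(w)-\cut_{\vS}(w)]\ge L^7\delta/4-L^6\delta-2\delta\ge\delta .
\]
Take $\rho=\delta$, and stop after four times the number of updates in Claim~\ref{claim:descent}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:st} in the first two settings]
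Let $\vS$ be an $\vs$-$\vt$ cut of score at most $\delta$.

For the Hamming metric take $f=\chi\circ F$, where $\chi$ is a uniformly random character of $\mathbb{Z}_q$. Then $\Gamma_f(\vA)=1-\E\,\chi(D_F(\vA))$. So $\E_f\Gamma_f(\vA)$ is the score of $\vA$, and $\Gamma_f(\vS)\le2\delta$ for every $f$. If $2\delta\le L^{-12}$, apply Claim~\ref{claim:phase}. Otherwise every cut has score at most $1\le2L^{12}\delta$.

For $1\le p<2$ let $\lambda_j=2^{-j}L^{-13}/\delta$ for $0\le j\le m$, where $m$ is least with $\lambda_m\le\delta/16$. Let $Z=\sum_j\lambda_j^{-p}$, which is $\poly(L,1/\delta)$. Take $f=\exp(i\lambda_jF)$ with probability $\lambda_j^{-p}/Z$. Since $1-\cos y\le2|y|^p$, we always have $\Gamma_f(\vS)\le2(\lambda_0\delta)^p\le L^{-12}$. Moreover,
\[
Z\cdot\E_f\Gamma_f(\vA)=\E\,\Phi(D_F(\vA)),\qquad\text{where }\Phi(y)=\sum\nolimits_j\lambda_j^{-p}(1-\cos\lambda_jy).
\]
Splitting the sum at $\lambda_j|y|=1$ into two geometric series shows that $\Phi(y)=\OO(|y|^p)$. So Claim~\ref{claim:phase} finds a cut $\vA$ for which $D=D_F(\vA)$ satisfies $\E\,\Phi(D)=\OO(L^{823}\delta^p)$.

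If $1/\lambda_0\le|y|\le1/\lambda_m$, then some $\lambda_j|y|$ lies in $[1/2,1]$, and so $|y|^p=\OO(\Phi(y))$. Smaller values of $|D|$ contribute at most $L^{26}\delta^p$ to $\E|D|^p$. Larger ones contribute at most $\lambda_m^p\,\E|D|^{2p}\le(16\lambda_m)^p\le\delta^p$. Thus $\E|D|^p=\OO(L^{823}\delta^p)$.
\end{proof}

The third setting is treated in Section~\ref{sec:largep}.

\section{Locating dependent pairs of variables}\label{sec:pairs}

In this section $\psi(x,y)$ is a bounded function of two disjoint sets of variables $\vX,\vY$. We abbreviate $\Gamma_\psi=\Gamma_\psi(\vX,\vY)$, and measure how far $\psi$ is from rank one by
\begin{align}
\Lambda(\psi)&=\tfrac12\E\bigl|\psi(x,y)\psi(x',y')-\psi(x,y')\psi(x',y)\bigr|^2\notag\\
&=\E_{y,y'}\bigl[\norm{\psi_y}^2\norm{\psi_{y'}}^2-|\ip{\psi_y}{\psi_{y'}}|^2\bigr].\label{eq:Lambda}
\end{align}
The last formula also holds with rows in place of columns. Since $\Lambda(\psi)=\Gamma_\psi-1+\norm{\psi}^4$, we have
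\begin{equation}\label{eq:LG}
\Lambda(\psi)\le\Gamma_\psi\le\Lambda(\psi)+2\sigma(\psi).
\end{equation}

\begin{proposition}\label{prop:pairs}
The graph $w_\psi$ defined below has all its edges between $\vX$ and $\vY$, and has the following properties.
\begin{enumerate}
\item[(a)] $|w_\psi|\le L^4$. For every $\vS$ and every $\vS$-product $\phi$ with $|\phi|\le2$, we have $\cut_{\vS}(w_\psi)\le L^4\norm{\psi-\phi}^2$.
\item[(b)] If $\sigma(\psi)\le L^{-65}$ then $\Lambda(\psi)\le L^{-3}\sigma(\psi)+L^{720}|w_\psi|$.
\end{enumerate}
\end{proposition}

The small coefficient of $\sigma(\psi)$ in (b) is what will let us recurse to logarithmic depth. If $\vX$ or $\vY$ is empty, set $w_\psi=0$. The proposition is then trivial.

We first attach a graph $\omega_H$ to any function $H(x,y)$. Fix an order $u_1,u_2,\dots$ of $\vX$ and let $m=|\vY|$. A \emph{context} is a proper subset of $\vY$ together with an assignment to it. Given a context, define for each $v\in\vY$ outside it
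\[
M(x)=\E[H\mid x,\text{context}],\qquad\xi_v(x,y_v)=\E[H\mid x,\text{context},y_v]-M(x).
\]
Regard $\xi(x)=(\xi_v(x,\cdot))_v$ as a vector in $\bigoplus_vL^2(y_v)$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
|M(x)|^2+|\xi(x)|^2\le\E\bigl[|H|^2\bigm|x,\text{context}\bigr].
\end{equation}
If $H$ is an $\vS$-product, the ratio $\xi_v/M$ depends only on the variables on the same side as $v$. To test this without dividing, put
\[
b=|M|^4,\qquad g=|M|^2\,\overline M\xi,\qquad\Delta_i=g_ib_{i-1}-g_{i-1}b_i,
\]
where $b_i,g_i$ are the conditional expectations of $b,g$ given the values of $u_1,\dots,u_i$. Let $\Delta_{i,v}$ be the $v$-component of $\Delta_i$, or zero if $v$ is in the context. Define
\[
\omega_H(u_i,v)=\sum_{j=0}^{m-1}\frac1{m-j}\,\E|\Delta_{i,v}|^2 ,
\]
where the $j$-th expectation is over $x$ and a random context on a uniformly random set of size $j$. With $\beta$ ranging over $\{1,1/2,\dots,2^{-L}\}$, let
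\begin{align*}
\omega^+_h&=\omega_h+\sum\nolimits_\beta\omega_{\partial^\beta_{\vY}h},\\
\omega^*_\psi&=\omega^+_{\partial_{\vX}\psi}+(\text{the same graph with the roles of $\vX$ and $\vY$ exchanged}),\\
w_\psi&=\omega^*_\psi+\sum\nolimits_\beta\omega^*_{\partial^\beta_{\vX}\psi}.
\end{align*}

\subsection{Completeness}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}(a)]
The graph $w_\psi$ is a sum of $\OO(L^2)$ graphs $\omega_H$. Each $H$ is a product of at most eight values of $\psi$ or $\overline\psi$, at points that individually follow the original measure. The same operations applied to $\phi$ give an $\vS$-product $H^0$ with $|H^0|=\OO(1)$ and $\norm{H-H^0}=\OO(\norm{\psi-\phi})$. We mark the objects derived from $H^0$ by a superscript $0$.

Suppose $\vS$ separates $u_i$ from $v$. Write $M^0=M'M''$, where $M'$ comes from the factor of $H^0$ on the side of $v$. Both $g^0_v$ and $b^0$ equal $|M''|^4$ times a function of the variables on that side. Revealing $u_i$ changes only the conditional expectation of the common factor $|M''|^4$. Hence $\Delta^0_{i,v}=0$.

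We use a standard paraproduct estimate. Let $A_i,B_i$ be the martingales of two scalar or vector functions $A,B$. Put $B_j^*=\max_{i\le j}|B_i|$ and $B^*_{-1}=0$. Then
\[
\sum_i\E|A_i-A_{i-1}|^2|B_{i-1}|^2
\le\sum_j\E\Bigl[(B_j^{*2}-B_{j-1}^{*2})\sum_{i>j}|A_i-A_{i-1}|^2\Bigr]
\le4\sup|A|^2\,\norm{B}^2,
\]
by conditioning on the first $j$ variables and applying Doob's inequality. Also $\sum_i\E|B_i-B_{i-1}|^2|A_{i-1}|^2\le\sup|A|^2\norm{B}^2$.

Now $\Delta_i=(g_i-g_{i-1})b_{i-1}-g_{i-1}(b_i-b_{i-1})$ is bilinear in $(g,b)$, and $g,b,g^0,b^0$ are $\OO(1)$ pointwise. So in every context
\[
\sum\nolimits_i\E_x|\Delta_i-\Delta_i^0|^2=\OO(\norm{g-g^0}^2+\norm{b-b^0}^2).
\]
The pair $(g,b)$ is a Lipschitz function of $(M,\xi)$ on bounded sets. By \eqref{eq:bessel} applied to $H-H^0$, the right side therefore averages to $\OO(\norm{H-H^0}^2)$. As $\sum_j1/(m-j)\le L$, we get $\cut_{\vS}(w_\psi)=\OO(L^3)\norm{\psi-\phi}^2$. Taking $\phi=0$ and summing over all pairs gives $|w_\psi|=\OO(L^3)$.
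\end{proof}

\subsection{Soundness}

We deduce part (b) from the following claim about functions that are already close to rank one. In this subsection $0<\kappa\le1/L$.

\begin{claim}\label{claim:small}
If $\Gamma_\psi\le\kappa^{16}$ then $\Lambda(\psi)=\OO(\kappa\Gamma_\psi+\kappa^{-162}|\omega^*_\psi|)$.
\end{claim}

We also need the usual formula for noise stability. If a function $e$ of $\vX$ has Efron--Stein decomposition $\sum_Ie_I$, then
\begin{equation}\label{eq:stab}
\E[\partial_{\vX}^\beta e]=\sum\nolimits_I(1-\beta)^{|I|}\norm{e_I}^2 .
\end{equation}
As a function of $\beta\in[0,1]$ this is convex, decreases from $\norm{e}^2$ to $|\E e|^2$, and is at least $(1-n\beta)\norm{e}^2$.

\begin{proof}[Proof of Proposition~\ref{prop:pairs}(b)]
Take $\kappa=L^{-4}$. Claim~\ref{claim:small} and \eqref{eq:LG} show that every bounded $\psi$ with $\Gamma_\psi\le L^{-64}$ satisfies
\begin{equation}\label{eq:smallcase}
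\Lambda(\psi)\le L^{-3}\sigma(\psi)+L^{649}|\omega^*_\psi| .
\end{equation}
Suppose then that $\Gamma_\psi>L^{-64}$. Let $\psi^\beta=\partial^\beta_{\vX}\psi$. We have $\Gamma_{\psi^\beta}=1-\E_{y,y'}N_{y,y'}(\beta)^2$, where $N_{y,y'}$ is the stability \eqref{eq:stab} of $\psi_y\overline{\psi_{y'}}$. So $\Gamma_{\psi^\beta}$ is nonnegative, increasing, and concave in $\beta$. It is at least $\Gamma_\psi$ at $\beta=1$, and at most $4\sigma(\psi)+2n2^{-L}\le L^{-64}$ at $\beta=2^{-L}$.

Halving $\beta$ reduces such a function by at most a factor of two. Hence some $\beta$ in our range has $L^{-64}/2\le\Gamma_{\psi^\beta}\le L^{-64}$. Since $\sigma(\psi^\beta)\le2L^{-65}$, applying \eqref{eq:LG} and \eqref{eq:smallcase} to $\psi^\beta$ gives $L^{649}|w_\psi|\ge L^{-64}/4$. Therefore $\Lambda(\psi)\le1\le L^{720}|w_\psi|$.
\end{proof}

The proof of Claim~\ref{claim:small} takes three steps. The first shows that small determinants force $\xi/M$ to be nearly constant.

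\begin{claim}\label{claim:ratio}
Let $H$ be bounded, fix a context with $\sigma(M)\le1/4$, and let $r=g_0/b_0$. For $0<\zeta<1/2$,
\[
\E_x\,|M|^2|\xi-rM|^2\le\OO(\zeta\sigma(M))+\zeta^{-6}\sum\nolimits_i\E_x|\Delta_i|^2 .
\]
\end{claim}
\begin{proof}
We have $b_0\ge1-2\sigma(M)\ge1/2$, so $|r|\le2$. Let $R_i=g_i/b_i$, with $R_i=0$ if $b_i=0$. Since $|g|\le b^{3/4}$, Jensen's inequality gives $|R_i|\le b_i^{-1/4}$.

Let $T$ be the first $i$ with $b_i<\zeta^2$, or $|\vX|$ if there is none. Let $\mathcal B$ be the event $b_T<\zeta^2$. Markov's inequality for $1-b_T$ gives $\Pr[\mathcal B]\le4\sigma(M)$. The sequence $R_i$ is a martingale under the measure with density $b/b_0$, so
\[
\E\,b|R_T-r|^2=\sum\nolimits_i\E\bigl[\one(i\le T)\,b_i|R_i-R_{i-1}|^2\bigr].
\]
A step $i\le T$ with $b_i\ge\zeta^2$ contributes $|\Delta_i|^2/(b_ib_{i-1}^2)\le\zeta^{-6}|\Delta_i|^2$. A step with $b_i<\zeta^2$ occurs once on $\mathcal B$ and never otherwise. It contributes at most $2b_i^{1/2}+2b_ib_{i-1}^{-1/2}\le4\zeta$.

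Outside $\mathcal B$ we have $b|R_T-r|^2=|M|^2|\xi-rM|^2$. On $\mathcal B$ the latter quantity is at most $9|M|^2$, and the conditional expectation of $|M|^2$ at time $T$ is at most $b_T^{1/2}<\zeta$. Adding these contributions proves the claim.
\end{proof}

The second step reveals $\vY$ one variable at a time. It shows that most columns of $H$ are nearly proportional to the average column, on the rows where that average is not too small. Below, a \emph{column event} or \emph{column variable} may depend on $y$ and on auxiliary randomness, but not on $x$.

\begin{claim}\label{claim:columns}
Let $H$ be bounded, $M_0=\E_{\vY}H$, and $\sigma(M_0)\le s\le\kappa^3$. There are a column event $\cG$ with $\Pr[\neg\cG]=\OO(s/\kappa^3)$ and a complex column variable $\mu$ with $\E|\mu-1|^2\le4s$ such that
\[
\E\bigl[\one_{\cG}\,\one(|M_0|\ge\kappa)\,|H-\mu M_0|^2\bigr]=\OO(\kappa s+\kappa^{-40}|\omega_H|).
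\]
On $\cG$ we have $|\mu-1|\le1/2$ and $\norm{H_y-M_0}^2\le\kappa^3$.
\end{claim}
\begin{proof}
Reveal $\vY$ in uniformly random order. Let $M_j$ be the function $M$ of the context after $j$ steps, so that $M_m=H_y$. With norms taken over $x$, we have $\sum_j\E\norm{M_{j+1}-M_j}^2\le s$ and $\E\,\sigma(M_j)\le s$.

We define a scalar martingale starting from $\mu_0=1$. Let $T$ be the first $j$ at which
\begin{equation}\label{eq:violate}
\norm{M_j-M_0}^2>\kappa^3\quad\text{or}\quad|\mu_j-1|>1/2,
\end{equation}
or $m$ if there is none. For $j<T$ the context has $\sigma(M_j)\le1/4$. Let $r_j$ be the entry of its vector $r$ (from Claim~\ref{claim:ratio}) at the next revealed variable and value. For $j\ge T$ let $r_j=0$. Put $\mu_{j+1}=\mu_j+r_j$ and $\mu=\mu_m$.

For $j<T$ we have explicitly $r_j=\E_x[|M_j|^2\overline{M_j}(M_{j+1}-M_j)]/\E_x|M_j|^4$. So $r_j$ has conditional mean zero and $|r_j|\le2\norm{M_{j+1}-M_j}$. Hence $\E|\mu-1|^2=\sum_j\E|r_j|^2\le4s$. Let $\cG$ be the event that \eqref{eq:violate} holds for no $j\le m$. Doob's inequality gives $\Pr[\neg\cG]\le s/\kappa^3+16s$.

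For each $x$, consider the martingale $P_j(x)=M_j(x)-\mu_jM_0(x)$. It starts at zero and has increments
\[
(M_{j+1}-M_j-r_jM_j)+r_j(M_j-M_0).
\]
Stop it at time $T_x$, the minimum of $T$ and the first $j$ with $|M_j(x)|<\kappa/4$. Averaging also over $x$,
\[
\E|P_{T_x}|^2\le32\kappa^{-2}\sum_j\E\bigl[\one(j<T)\,|M_j|^2|M_{j+1}-M_j-r_jM_j|^2\bigr]+2\kappa^3\sum_j\E|r_j|^2 .
\]
Given the history at a time $j<T$, the $j$-th term of the first sum is $\frac1{m-j}\E_x|M|^2|\xi-rM|^2$. By Claim~\ref{claim:ratio} with $\zeta=\kappa^6$, that sum is at most $\OO(L\kappa^6s)+\kappa^{-36}|\omega_H|$. Therefore $\E|P_{T_x}|^2=\OO(\kappa^3s+\kappa^{-38}|\omega_H|)$.

Suppose $\cG$ holds and $|M_0(x)|\ge\kappa$. If $T_x=m$ then $P_{T_x}=H-\mu M_0$. Otherwise $|P_{T_x}|\ge\kappa/2-\kappa/4$, while $|H-\mu M_0|\le5/2$. In both cases $|H-\mu M_0|^2\le100\kappa^{-2}|P_{T_x}|^2$.
\end{proof}

The third step handles the remaining rows.

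\begin{claim}\label{claim:allrows}
Let $h$ be bounded, $M_0=\E_{\vY}h$, and $\sigma(M_0)\le s\le\kappa^{16}$. The event $\cG$ and variable $\mu$ that Claim~\ref{claim:columns} gives for $h$ satisfy
\[
\E\bigl[\one_{\cG}|h-\mu M_0|^2\bigr]=\OO(\kappa s+\kappa^{-162}|\omega_h^+|).
\]
\end{claim}
\begin{proof}
The rows with $|M_0(x)|<\kappa$ have measure at most $2s$. Let $a=a(x)=\E_y|h(x,y)|^2$. Those of the rows that have $a\le\kappa$ contribute $\OO(\kappa s)$. It remains to bound the measure of the rows with $|M_0(x)|<\kappa<a$.

For such a row let $N_\beta(x)=\E_{\vY}\partial^\beta_{\vY}h(x,\cdot)$. By \eqref{eq:stab}, $a-N_\beta(x)$ is nonnegative, increasing, and concave in $\beta$. It is less than $a/4$ at $\beta=2^{-L}$ and at least $a/2$ at $\beta=1$. So some $\beta$ in our range has $a/2\le N_\beta(x)\le3a/4$. Assign the row to this $\beta$.

Fix $\beta$ and put $H=\partial^\beta_{\vY}h$. As $N_\beta\ge|M_0|^2$ everywhere, $\sigma(N_\beta)\le2s$. Apply Claim~\ref{claim:columns} to $H$, with $2s$ and $\kappa^4$ in place of $s$ and $\kappa$. This gives $\cG'$ and $\mu'$ with $\Pr[\neg\cG']=\OO(\kappa^4)$.

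A row assigned to $\beta$ has $N_\beta(x)\ge\kappa/2\ge\kappa^4$. Formula \eqref{eq:stab} applied to $|h(x,\cdot)|^2$ gives $\E|H(x,\cdot)|^2\ge a^2$, so $H(x,\cdot)$ has variance at least $7\kappa^2/16$. In this row, therefore,
\[
\E\bigl[\one_{\cG'}|H-\mu'N_\beta|^2\bigr]\ge\tfrac12\bigl(7\kappa^2/16-4\Pr[\neg\cG']\bigr)-\E|\mu'-1|^2\ge\kappa^2/8 .
\]
So the rows assigned to $\beta$ have measure $\OO(\kappa^2s+\kappa^{-162}|\omega_H|)$. Sum over the $L+1$ values of $\beta$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:small}]
Apply Claim~\ref{claim:allrows} to $h=\partial_{\vX}\psi$ with $s=\sigma(M_0)=\Gamma_\psi$. Call a column \emph{good} if $\cG$ holds, using independent auxiliary randomness for each sampled column. The last integrand in \eqref{eq:Lambda} equals $\norm{h_y}\norm{h_{y'}}-|\ip{h_y}{h_{y'}}|$.

Let $t$ and $e$ be the lengths of the components of $h_y$ parallel and orthogonal to $M_0$, and define $t',e'$ likewise for $y'$. If both columns are good then $t,t'\ge1/2$. The integrand is then at most
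\[
(t+e^2)(t'+e'^2)-(tt'-ee')=\OO(e^2+e'^2).
\]
Since $e\le\norm{h_y-\mu M_0}$, the quadruples $(x,x',y,y')$ with two good columns contribute $\OO(\kappa s+\kappa^{-162}|\omega^*_\psi|)$ to $\Lambda(\psi)$.

Exchanging $\vX$ and $\vY$ defines good rows and gives the same bound for the quadruples with two good rows. Every other quadruple has both a bad row and a bad column. These events are independent, so such quadruples have probability $\OO(s^2/\kappa^6)=\OO(\kappa s)$.
\end{proof}

\section{Covering the threshold cuts}\label{sec:tree}

In this section we prove Proposition~\ref{prop:graph}. Fix a phase function $f$, a placement $\pi$, and a level $\theta\in(0,1]$. Set
\[
\tau=L^{-90}\theta,\qquad\tau'=L^{-723}\tau,\qquad d=\lceil\log_28n\rceil\le L .
\]
All intervals are open, and $\vV(I)$ denotes the set of variables placed in $I$.

For a bounded function $\psi$ of the variables $\vU$ and disjoint $\vX,\vY\subseteq\vU$, the \emph{graph of the pair} $(\vX,\vY)$ is $\E_z\,w_{\psi_z}$, where $z$ assigns $\vU\setminus(\vX\cup\vY)$. We estimate its total weight and declare the pair \emph{heavy} or \emph{light}, so that heavy pairs have weight at least $\tau'/2$ and light pairs have weight at most $\tau'$. If $\sigma(\psi)\le\tau$, a light pair satisfies
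\begin{equation}\label{eq:light}
\E_z\bigl[\Lambda(\psi_z)\,\one(\sigma(\psi_z)\le L^{-65})\bigr]\le2\tau/L^3
\qquad\text{and}\qquad\Gamma_\psi(\vX,\vY)\le L^{66}\tau .
\end{equation}
The first bound is Proposition~\ref{prop:pairs}(b). The second follows from the first, from \eqref{eq:LG}, and from Markov's inequality for $\sigma(\psi_z)$.

The algorithm accumulates a graph $w$. It uses a subroutine $\textsc{Trim}(I)$, for $I=(a,b)$ with $\vV(I)\subseteq\vU$. This finds the least $\ell\ge0$ for which the pair
\[
\bigl(\vV((a+\ell,b-\ell)),\ \vU\setminus\vV(I)\bigr)
\]
is light, and returns $(a+\ell,b-\ell)$. There are at most $n+1$ distinct pairs to classify, and the last is light because its first set is empty. If $\ell>0$, the preceding pair is heavy, and $\textsc{Trim}$ adds its graph to $w$. The first set of that pair consists of variables at distance at least $\ell$ from both $a$ and $b$. So all the added edges have length at least $\ell$.

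Algorithm~\ref{alg:tree} grows a binary tree. A node is a triple $(\psi,\vU,T)$, where $\psi$ is a bounded function of $\vU$ and $T$ is an interval with $\vV(T)\subseteq\vU$. The root is $(f,\vV,(0,1))$.

\begin{algorithm}[!htbp]
\caption{Processing a node $(\psi,\vU,T)$ of depth less than $d$}\label{alg:tree}
\begin{algorithmic}[1]
\For{each of the two halves $W$ of $T$}
\State Let $C=\textsc{Trim}(W)$ and $T'=\textsc{Trim}(C)$, both with respect to $\psi$. If $T'$ is empty, skip $W$.
\State If the pair (variables of $\vU$ left of $T'$, variables of $\vU$ right of $T'$) is heavy, add its graph to $w$.
\State Write $\psi=\psi(x,z,o)$, where $x$ assigns $\vV(C)$, $z$ assigns $\vV(W)\setminus\vV(C)$, and $o$ assigns $\vU\setminus\vV(W)$.
\State Sample $x^0$ and $z$, and let $g(o)=\psi(x^0,z,o)$. Test (i): $\sigma(g)\le\tau$.
\State Find $\lambda>0$ with $\norm{g}^2\le\lambda^2\le\norm{g}^2+\tau/L^3$. Let $\psi'(x)=\lambda^{-1}\E_o[\psi(x,z,o)\overline{g(o)}]$.
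\State Test (ii): $\sigma(\psi')\le\tau$. Test (iii): $\norm{\partial_{\vV(T')}\psi'-\partial_{\vV(T')}\psi}^2\le L^{70}\tau$.
\State Create the child $(\psi',\vV(C),T')$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each test is made by estimation. It fails if its inequality is false, and passes if the left side is at most half the right side. At the first failed test the child is \emph{discarded} and work on $W$ ends. By Cauchy--Schwarz, $\psi'$ is bounded.

A point is \emph{covered} if it is removed by some call to $\textsc{Trim}$, or lies in an interval $T'$ whose pair in line 3 is heavy. The analysis rests on two claims.

\begin{claim}\label{claim:cover}
Almost every $t\in J_\pi$ with $\Gamma_f(\vV_t)\ge\theta$ is covered with probability at least $1/2$.
\end{claim}

\begin{claim}\label{claim:noise}
Suppose $\Gamma_f(\vS)\le L^{-12}$. Given a node with function $\psi$, let $\nu=\nu_{\vS}(\psi)$. Let $\nu_1,\nu_2$ be the corresponding values of its children, or zero for absent children. Then $\E[\nu_1+\nu_2]\le(1+\OO(1/L))\,\nu$.
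\end{claim}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
A graph added by $\textsc{Trim}$ has length at least $\ell\tau'/2$ and accounts for covered measure $2\ell$. A graph added in line 3 has length at least $|T'|\tau'/2$. By Claim~\ref{claim:cover},
\[
\E\len_\pi(w)\ge\tfrac18L^{-813}\,\theta\cdot\bigl|\{t\in J_\pi:\Gamma_f(\vV_t)\ge\theta\}\bigr| .
\]
To choose $\theta$, estimate $\Gamma_f(\vV_t)$ from below within $\eps$ on each interval of $J_\pi$. Sort the estimates as $\theta_1\ge\theta_2\ge\dots\ge0$, and let $l_i\ge1/(4n)$ be the corresponding lengths. Take $\theta=\theta_i$ for the index that maximizes $\theta_i(l_1+\dots+l_i)$. Since $\sum_il_i/(l_1+\dots+l_i)\le1+\ln4n\le L$, this maximum is at least $L^{-1}\sum_i\theta_il_i$. This proves the length bound. If $\theta<\eps$ the empty graph already satisfies that bound, so we may assume $\theta\ge\eps$.

A node adds at most six graphs. Each has weight at most $L^4$, and weight at most $4L^4\nu_{\vS}(\psi)$ across $\vS$. Indeed, the latter is trivial if $\nu_{\vS}(\psi)\ge1/4$. Otherwise, as $\sigma(\psi)\le\tau$, the nearest $\vS$-product is bounded by $2$ by \eqref{eq:svd}, and we apply Proposition~\ref{prop:pairs}(a) to each restriction.

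By Claim~\ref{claim:noise} and $d\le L$, the expected sum of $\nu_{\vS}$ over any level of the tree is $\OO(\nu_{\vS}(f))=\OO(\Gamma_f(\vS))$. Hence $\E\cut_{\vS}(w)=\OO(L^5\Gamma_f(\vS))$.

The tree has $\OO(n)$ nodes, so $|w|=\OO(nL^4)$. We output nonnegative estimates of the weights with total error at most $\eps/2$. The running time follows from Claim~\ref{claim:estimate}.
\end{proof}

\subsection{Proof of Claim~\ref{claim:cover}}

Suppose tests (i) and (ii) pass. Then $\ip{\psi_z}{\psi'g}=\lambda\norm{\psi'}^2\ge(1-\tau)^{3/2}$, so $\norm{\psi_z-\psi'g}^2\le3\tau$. For $\vX\subseteq\vV(C)$ we have $\partial_{\vX}(\psi'g)=|g|^2\partial_{\vX}\psi'$, and therefore
\begin{equation}\label{eq:close}
\norm{\partial_{\vX}\psi'-\partial_{\vX}\psi_z}^2=\OO(\tau).
\end{equation}
The second trimming and test (iii) serve to keep the derivatives at every node close to those of $f$.

\begin{claim}\label{claim:trust}
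Every node $(\psi,\vU,T)$ satisfies $\norm{\partial_{\vX}\psi-\partial_{\vX}f}^2\le L^{74}\tau$ for all $\vX\subseteq\vV(T)$.
\end{claim}
\begin{proof}
Consider a child and a set $\vX\subseteq\vV(T')$. From a full assignment $a$, obtain $a'$ by resampling $\vX$ and $a''$ by resampling $\vV(T')$. Then
\[
\psi(a)\overline{\psi(a')}\,|\psi(a'')|^2=\partial_{\vV(T')}\psi(a,a'')\cdot\overline{\partial_{\vV(T')}\psi(a',a'')},
\]
and likewise for $\psi'$. Both pairs on the right have the distribution used in test (iii). Hence $\norm{\partial_{\vX}\psi'-\partial_{\vX}\psi}\le2L^{35}\sqrt\tau+2\sqrt\tau$. Add this up along the at most $L$ steps from the root.
\end{proof}

Fix $t$ as in Claim~\ref{claim:cover} and follow the nodes whose intervals contain $t$. For almost every $t$, the probability that it is the midpoint of such an interval is zero. We show that a child on this path is rarely discarded, and that $t$ is covered if none is.

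\paragraph{Discards are rare}
Condition on a node and on the intervals $W,C,T'$. Both $\sigma(g)$ and $\sigma(\psi_z)$ have mean $\sigma(\psi)$. Let $\mathcal E$ be the event that test (i) passes and $\sigma(\psi_z)\le\tau$. Then $\Pr[\neg\mathcal E]\le3\sigma(\psi)/\tau$. A child can be created only on $\mathcal E$, since $\norm{\psi'}\le\norm{\psi_z}$. On $\mathcal E$,
\[
\sigma(\psi')\le\sigma(\psi_z)+2\Bigl(\norm{\psi_z}^2\norm{g}^2-\norm{\E_o[\psi_z\overline g]}^2\Bigr)+2\tau/L^3 .
\]
The term in parentheses is nonnegative, and its mean over $x^0$ is $\Lambda(\psi_z)$ by \eqref{eq:Lambda}. The pair $(\vV(C),\vU\setminus\vV(W))$ is light, so \eqref{eq:light} gives
\begin{equation}\label{eq:defect}
\E[\sigma(\psi')\one_{\mathcal E}]\le\sigma(\psi)+6\tau/L^3 .
\end{equation}

The pair $(\vV(T'),\vU\setminus\vV(C))$ is also light. So $\partial_{\vV(T')}\psi$ is within squared distance $L^{66}\tau$ of its average over $\vU\setminus\vV(C)$, which does not depend on $z$. It follows that $\E_z\norm{\partial_{\vV(T')}\psi_z-\partial_{\vV(T')}\psi}^2\le4L^{66}\tau$. By \eqref{eq:close} and Markov's inequality, test (iii) is the first to fail with probability $\OO(L^{-4})$. Bounding test (ii) by \eqref{eq:defect}, we find that the child is discarded with probability $\OO(\sigma(\psi)/\tau+L^{-3})$.

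Let $\sigma_j$ be the defect of the node at depth $j$ on the path of $t$, or zero if there is none. Since $\sigma_0=0$, inequality \eqref{eq:defect} gives $\E\sigma_j\le6j\tau/L^3$. So a discard occurs on the path with probability $\OO(d^2/L^3)\le1/2$.

\paragraph{Expensive thresholds are covered}
Suppose there is no discard on the path and $t$ is not covered. Then the path has intervals $T_0\supseteq\dots\supseteq T_d\ni t$ and functions $\psi_0=f,\psi_1,\dots,\psi_d$. Let $\vA_j$ and $\vB_j$ be the sets of all variables to the left and to the right of $T_j$. As $|T_d|\le1/(8n)$ and $t\in J_\pi$, no variable is placed in $T_d$. Thus $\Gamma_f(\vV_t)=\Gamma_f(\vA_d,\vB_d)$.

All the pairs tested in line 3 along the path are light, so $\Gamma_{\psi_j}(\vA_{j+1},\vB_{j+1})\le L^{66}\tau$. For $j=0$ this bounds $\Gamma_f(\vA_1,\vB_1)$. For $j\ge1$, Fact~\ref{fact:gamma} gives
\[
\Gamma_f(\vA_{j+1},\vB_{j+1})\le\Gamma_f(\vA_j,\vB_j)+\Gamma_f(\vA_{j+1}\setminus\vA_j,\vB_{j+1})+\Gamma_f(\vB_{j+1}\setminus\vB_j,\vA_{j+1}).
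\]
Both set differences lie in $\vV(T_j)$. By \eqref{eq:stable}, Claim~\ref{claim:trust}, and monotonicity, the last two terms are $\OO(L^{74}\tau)$. Hence $\Gamma_f(\vV_t)=\OO(L^{75}\tau)<\theta$, a contradiction. \qed

\subsection{Proof of Claim~\ref{claim:noise}}

Condition on the intervals chosen in line 2 for both halves. If a half is skipped, drop the corresponding terms below.

First suppose $\nu>L^{-10}$. For a child, put $\vX=\vV(C)\cap\vS$ and $\vY=\vV(C)\setminus\vS$. By \eqref{eq:svd}, \eqref{eq:stable}, and \eqref{eq:close},
\[
\nu_i\le\Gamma_{\psi'}(\vX,\vY)\le2\Gamma_{\psi_z}(\vX,\vY)+\OO(\tau).
\]
Average over $z$ and use \eqref{eq:stable} with Claim~\ref{claim:trust}. This gives $\E\nu_i\le4\Gamma_f(\vS)+\OO(L^{74}\tau)\le\nu/2$, as required.

From now on $\nu\le L^{-10}$. Let $\phi$ be the nearest $\vS$-product to $\psi$, and let $\eta=\psi-\phi$. By \eqref{eq:svd},
\[
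|\eta|\le3,\qquad\norm{\eta}^2=\ip{\eta}{\psi}=\nu .
\]
For half $i$, let $B_i$ be the event that its assignment $z$ has $\norm{\eta_z}>1/L$. Viewed as events in the domain of $\psi$, $B_1$ and $B_2$ are independent, and $\Pr[B_i]\le L^2\nu\le L^{-8}$.

\paragraph{The error of one child}
Write $\psi_z[r]=\E_o[\psi_z\overline r]$ for a function $r(o)$, and let $\hat g=g/\norm{g}$. If the child is created, then $\psi'$ is $\psi_z[\hat g]$ times a factor in $(0,1]$. So $\nu_i\le\nu_{\vS}(\psi_z[\hat g])$ and $\norm{\psi_z[\hat g]}^2\ge1-\tau$. The latter implies
\begin{equation}\label{eq:rankone}
\norm{\phi_z-\psi_z[\hat g]\,\hat g}\le\norm{\eta_z}+\sqrt\tau .
\end{equation}

Suppose $z\in B_i$. Singular values multiply under tensor products, so $\nu_{\vS}(\psi_z[\hat g])\le\nu_{\vS}(\psi_z[\hat g]\,\hat g)$. Then \eqref{eq:rankone} gives
\begin{equation}\label{eq:inB}
\sqrt{\nu_i}\le(1+1/L)\norm{\eta_z}.
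\end{equation}

Suppose $z\notin B_i$. Then the right side of \eqref{eq:rankone} is at most $2/L$. Put $e=\norm{\eta(x^0,z,\cdot)}$. We show that $\phi_z[\hat g]$ is within $6e/L$ of an $\vS$-product.
\begin{itemize}
\item If $e\ge1/2$, view $\phi_z$ as a matrix indexed by $x$ and $o$. It is a tensor product of two matrices, so it has a leading left singular vector that is an $\vS$-product. By \eqref{eq:rankone} its second singular value is at most $2/L$. So $\phi_z[\hat g]$ is within $2/L\le4e/L$ of a multiple of that vector.
\item If $e<1/2$, write the $\vS$-product $g^0=\phi(x^0,z,\cdot)$ as $\mu\hat g+r$ with $r\perp g$. Then $\norm{r}\le e$ and $|\mu|\ge\norm{g}-e\ge1/3$. The function $\phi_z[g^0]=\overline\mu\,\phi_z[\hat g]+\phi_z[r]$ is an $\vS$-product, and $\norm{\phi_z[r]}\le2e/L$ by \eqref{eq:rankone}. Divide by $\overline\mu$.
\end{itemize}
Consequently
\begin{equation}\label{eq:outB}
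\sqrt{\nu_i}\le\norm{\eta_z[\hat g]}+6e/L .
\end{equation}

In the coordinates of half $i$, define the linear map
\[
(A_ih)(x^0,x,z)=\E_o\bigl[h(x,z,o)\overline{\psi(x^0,z,o)}\bigr].
\]
It is a contraction because $|\psi|\le1$. Square \eqref{eq:inB} and \eqref{eq:outB}, using $(a+b)^2\le(1+1/L)a^2+(1+L)b^2$. Since $\E e^2=\nu$, and $\norm{g}^2\ge1-\tau$ whenever the child exists, we obtain
\begin{equation}\label{eq:onechild}
\E\nu_i\le\norm{A_i(\eta\one_{\neg B_i})}^2+\norm{\eta\one_{B_i}}^2+\OO(\nu/L).
\end{equation}

\paragraph{Adding the two children}
Let $\eta'=\eta\one_{\neg B_1}\one_{\neg B_2}$. The event $B_2$ depends only on variables that $A_1$ averages out, and vice versa. So Cauchy--Schwarz gives $\norm{A_i(\eta\one_{\neg B_i})-A_i\eta'}\le L^{-4}\sqrt\nu$. Also
\[
\norm{\eta\one_{B_1}}^2+\norm{\eta\one_{B_2}}^2\le\nu-\norm{\eta'}^2+9\Pr[B_1]\Pr[B_2]\le\nu-\norm{\eta'}^2+\nu/L .
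\]
Put $h_i=A_i\eta'$. By \eqref{eq:onechild} it remains to prove
\begin{equation}\label{eq:goal}
\norm{h_1}^2+\norm{h_2}^2\le\norm{\eta'}^2+\OO(\nu/L).
\end{equation}
The left side equals $\ip{\eta'}{A_1^*h_1+A_2^*h_2}$, which is at most
\[
\tfrac12\bigl(\norm{\eta'}^2+\norm{h_1}^2+\norm{h_2}^2\bigr)+|\ip{A_1^*h_1}{A_2^*h_2}| .
\]
So it suffices to bound the last inner product by $\OO(\nu/L)$.

Draw an assignment to $\vU$ and independent assignments $x_1^0,x_2^0$ for the two halves. Let $\psi^{(i)}$ be the value of $\psi$ after $x_i^0$ is substituted on $\vV(C_i)$. Then
\[
\ip{A_1^*h_1}{A_2^*h_2}=\E\bigl[h_1\overline{h_2}\,\psi^{(1)}\overline{\psi^{(2)}}\bigr].
\]
Let $K_i=A_i\psi$. This is the average of $\psi\overline{\psi^{(i)}}$ over $\vU\setminus\vV(W_i)$, so $\norm{\psi\overline{\psi^{(i)}}-K_i}^2\le L^{66}\tau$ by \eqref{eq:light}. Together with $\norm{1-|\psi|^2}^2\le\tau$, this yields
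\[
\norm{\psi^{(1)}\overline{\psi^{(2)}}-\overline{K_1}K_2}\le1/L,\qquad\norm{\psi^{(i)}K_i-\psi}\le1/L .
\]
The functions $h_i$ and $K_i$ depend only on $x^0_i$ and the variables in $\vV(W_i)$. Hence $(h_1,K_1)$ is independent of $(h_2,K_2)$. In particular $\norm{h_1\overline{h_2}}=\norm{h_1}\norm{h_2}\le\nu$, and
\[
|\ip{A_1^*h_1}{A_2^*h_2}|\le|\ip{h_1}{K_1}|\,|\ip{h_2}{K_2}|+\nu/L .
\]
Finally,
\[
|\ip{h_i}{K_i}|=|\ip{\eta'}{\psi^{(i)}K_i}|\le|\ip{\eta'}{\psi}|+\frac{\sqrt\nu}L
\le\nu+\sqrt{\nu\Pr[B_1\cup B_2]}+\frac{\sqrt\nu}L=\OO(\sqrt\nu/L).
\]
This proves \eqref{eq:goal} and the claim. \qed

\section{Partitioning real-valued functions for $p\ge2$}\label{sec:largep}

For $p\ge2$ the graph can be read off a square function. We use Burkholder's inequality~\cite{Bur}: for real martingale differences $d_i$, signs $\epsilon_i$, and $p\ge2$, we have $\norm{\sum\epsilon_id_i}_p\le(p-1)\norm{\sum d_i}_p$.

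Given a placement, number the variables $1,\dots,n$ from left to right. For $u\le v$, let $F_{uv}$ be the sum of the Efron--Stein components of $F$ whose first variable is $u$ and whose last variable is $v$. For $u<v$,
\[
F_{uv}=\E[F\mid x_{[u,v]}]-\E[F\mid x_{[u+1,v]}]-\E[F\mid x_{[u,v-1]}]+\E[F\mid x_{[u+1,v-1]}].
\]
For a cut $\vA$ let $Q_{\vA}=(\sum F_{uv}^2)^{1/2}$, where the sum is over the pairs $u<v$ that $\vA$ separates.

\begin{claim}\label{claim:square}
Every cut satisfies $\norm{Q_{\vA}}_p=\OO(\norm{D_F(\vA)}_p)$. Every threshold cut also satisfies $\norm{D_F(\vA)}_p=\OO(\norm{Q_{\vA}}_p)$.
\end{claim}
\begin{proof}
Let $H=(1-\E_{\vA})(1-\E_{\overline{\vA}})F$. It is a conditional expectation of $D_F(\vA)$, and $D_F(\vA)=D_H(\vA)$. So $\norm{H}_p\le\norm{D_F(\vA)}_p\le4\norm{H}_p$.

Grouping components by their last variable gives martingale differences. So does grouping them by their first variable, for the reverse order. Two applications of Burkholder's inequality show that $\norm{\sum_{u\le v}\epsilon_u\epsilon'_vH_{uv}}_p$ is within a factor $(p-1)^2$ of $\norm{H}_p$, for all signs. Averaging over the signs with Khintchine's inequality gives $\norm{H}_p=\Theta(\norm{(\sum H_{uv}^2)^{1/2}}_p)$.

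The function $H$ consists of the components of $F$ that meet both sides of $\vA$. So $H_{uv}=F_{uv}$ for the pairs that $\vA$ separates. For a threshold cut, all the other $H_{uv}$ vanish.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:st} in the third setting]
Let $\vS$ be an $\vs$-$\vt$ cut of score at most $\delta$. In Algorithm~\ref{alg:descent}, estimate scores within $\delta$, and call a cut cheap if its estimate is at most $K\alpha\delta$, where $K$ is a large constant depending on $p$. If no threshold cut is cheap, define
\[
\Psi=\max_{\vA}\bigl(Q_{\vA}/\norm{Q_{\vA}}_p\bigr)^{p-2},\qquad w(u,v)=\E[F_{uv}^2\Psi]\cdot\one(\pi(u)\ne\pi(v)),
\]
where the maximum is over the threshold cuts, and $\Psi=1$ if $p=2$. Each threshold cut has $\cut_{\vA}(w)\ge\norm{Q_{\vA}}_p^2$. By Claim~\ref{claim:square}, $\len_\pi(w)=\Omega(K^2\alpha^2\delta^2)$.

There are at most $n$ threshold cuts, so $\norm{\Psi}_{p/(p-2)}\le n^{1-2/p}=\alpha^2$. By H\"older's inequality, every cut has $\cut_{\vA}(w)\le\alpha^2\norm{Q_{\vA}}_p^2$. In particular $\cut_{\vS}(w)=\OO(\alpha^2\delta^2)$. Summing over the threshold cuts gives $|w|\le R$ for some $R=\OO(n^2)$. For large $K$ we conclude that $\len_\pi(w)-\cut_{\vS}(w)\ge2\delta^2$.

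To implement this, draw $N$ points. At each one, approximate the four conditional expectations in every $F_{uv}$ by averages of $N$ samples. The errors have $p$-norm $\OO(N^{-1/2})$ by the Marcinkiewicz--Zygmund inequality. Also $\norm{Q_{\vA}}_{2p}\le4n^2$. So by the inequalities of Markov and Chebyshev, some $N=\poly(n,1/\delta)$ ensures the following, except with probability $\delta^2/(R+2\delta^2)$. For $\vS$ and for every threshold cut, the empirical $p$-norm of the approximated $Q_{\vA}$ is within $\delta$ of $\norm{Q_{\vA}}_p$.

Define $\Psi$ and $w$ from the approximations and the empirical measure. Use the empty graph if they are undefined or if $|w|>R$. The bounds above used only the values of these norms, so they still hold outside the exceptional event. Thus Claim~\ref{claim:descent} applies with $\rho=\delta^2$, and we stop after four times its bound on the number of updates.
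\end{proof}

\appendix

\section{Statistical claims}\label{app:stat}

The functions in Algorithm~\ref{alg:tree} are never written out. A child is represented by its intervals and by $x^0$, $z$, and $\lambda$.

\begin{claim}\label{claim:estimate}
Every number used by Algorithm~\ref{alg:tree}, including each edge weight, can be estimated within $\eps$ with probability $1-\gamma$ in time $\poly(n,1/\eps)\log(1/\gamma)$.
\end{claim}
\begin{proof}
We show by induction that every value of a function at depth $j$ has an unbiased estimator with second moment at most $2$, using $16^j$ queries to $f$. This is clear at the root. To estimate $\psi'(x)$, sample $o$, multiply independent estimators of $\psi(x,z,o)$ and $\overline{\psi(x^0,z,o)}$, and divide by $\lambda$. Once test (i) has passed, $\lambda^2\ge1/2$, so the result has second moment at most $8$. The average of eight independent copies has second moment at most $|\psi'(x)|^2+1\le2$. Note that $16^d=\OO(n^4)$.

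Now expand the squares in the tests and in the definition of $\omega_H$, using fresh samples for each conditional expectation. Every required number becomes a linear combination, with bounded coefficients, of $\poly(n)$ expectations. Each is the expectation of a product of $\OO(1)$ function values or their conjugates, at points that can be sampled efficiently. Substituting independent estimators for these values gives an unbiased estimator of constant variance. A median of means finishes the proof.
\end{proof}

Our algorithms make polynomially many estimates. Couple an algorithm with an idealized version in which any estimate that misses its requested accuracy is replaced by the true value. The analysis in the paper applies to the idealized version, since it holds for arbitrary estimates of that accuracy. By a union bound, the two versions can be made to agree with probability $0.99$ at the cost of a logarithmic factor in running time. The idealized versions in Claim~\ref{claim:phase} and Proposition~\ref{prop:st} succeed with probability at least $3/4$, so the actual ones succeed with probability at least $1/2$.

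\end{document}
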